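\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks]{hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{definition}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}

\def\R{{\mathbb R}}
\def\P{{\mathbb P}}
\def\E{{\mathbb E}}
\newcommand{\PW}{{\bf P}^W_n}
\newcommand{\PH}{{\bf P}^H_{n,\beta}}
\newcommand{\Q}{{\bf Q}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\one}{\mathbf 1}

\title{Pointwise asymptotics and large deviations\\ for the eigenvalue density of smooth Wigner matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider real or complex Wigner matrices whose entries have smooth densities $e^{-V}$, where $V$ is uniformly convex at infinity and has bounded derivatives of order two and higher. We prove an asymptotic formula for the joint density of the $n$ eigenvalues which holds at every configuration close enough to the semicircle law, however unlikely. We also prove that, up to small smooth deformations of the spectrum and relocation of outliers, the large deviations at all scales between $n^b$ and $n^{2-b}$, $b>0$, are those of the Gaussian ensemble. The log-density satisfies the same Large Deviation Principle as in the Hermite ensemble.
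\end{abstract}

\section{Introduction}

We study the joint density $\PW$ of the eigenvalues of a large $n\times n$ Wigner matrix $W$, real symmetric ($\beta=1$) or complex Hermitian ($\beta=2$). Throughout, the entries have smooth densities $e^{-V}$, with $V$ uniformly convex at infinity and with bounded derivatives of order two and higher (Assumption (A) in Section \ref{model}). For Gaussian entries, $\PW$ is the density of the Hermite ensemble,
\begin{equation}\label{hermite}
\PH(\lambda)=\frac1{Z_n}\prod_{i<j}|\lambda_i-\lambda_j|^\beta\prod_{i=1}^ne^{-\beta n\lambda_i^2/4}.
\end{equation}

The logarithm of this density, evaluated at the random configuration, has been studied as a random variable. After the work of Popescu \cite{P} on the energy, Bufetov et al.\ \cite{BMSS} proved the asymptotic equipartition property and a central limit theorem. Dal Borgo, Hovhannisyan and Rouault \cite{DHR} obtained a large deviation principle (LDP) at scale $n$ and sharp asymptotics of the Laplace transform. All these results use the fact that a power of (\ref{hermite}) is again a $\beta$-ensemble.

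The same questions for $\PW$ lie outside the usual theory of universality. The integral of $(\PH)^{1+t}$ is carried by configurations which are typical at inverse temperature $(1+t)\beta$, and these have exponentially small probability. The comparison theorems for Wigner matrices \cite{EPRSY,TV,EYY,B,Z} have additive errors which are at best powers of $n$. Such estimates say nothing about these configurations, even if they are taken in total variation.

The goal of this paper is to compare $\PW$ and $\PH$ with a \emph{multiplicative} error. Write $M(\lambda)=n\sum_i(\lambda_i-\gamma_i)^2$, where the $\lambda_i$ are ordered and the $\gamma_i$ are their classical locations. Typically $M=n^{o(1)}$. Under Assumption (A) we prove the following.
\begin{enumerate}
\item For every $\varepsilon>0$ and large $n$, $|\log(\PW/\PH)|\le n^\varepsilon(1+M)$ everywhere.
\item For some $c_0>0$, the ratio $\PW/\PH$ is equivalent to an explicit function of $\sum\lambda_i$, $\sum\lambda_i^2$ and $\sum\lambda_i^4$, uniformly on $\{M\le n^{c_0}\}$.
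\item At every scale between $n^b$ and $n^{2-b}$, the logarithmic cost of an arbitrary event does not depend on the law of the entries, provided one allows a small smooth deformation of the spectrum and the relocation of outliers.
\item For real $t>-1$, the ratio $\int(\PW)^{1+t}/\int(\PH)^{1+t}$ has an explicit limit. Hence the LDP of \cite{DHR} holds for $W$.
\end{enumerate}
As consequences, the microscopic LDP of Lebl\'e and Serfaty \cite{LS} holds for these matrices, and both tails of the largest eigenvalue have the Gaussian logarithmic asymptotics at all distances between $n^{-2/3+b}$ and $n^{-b}$ from the edge.

Sections \ref{model} and \ref{integral} describe the model and the integral formulas that we need. Section \ref{tools} recalls rigidity and concentration estimates. The results are stated in Section \ref{results} and proved in Section \ref{proofs}. Computations with Chebyshev polynomials are collected in an appendix (Section \ref{appendix}).

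\section{The model and basic examples}\label{model}

We put $\beta'=\beta/2$ and $\alpha=2/\beta$. The real symmetric, respectively complex Hermitian, matrices form a Euclidean space for $\Tr XY$. Its standard orthonormal basis consists of the diagonal elements $E_{aa}$ and of the off-diagonal elements $(E_{ab}+E_{ba})/\sqrt2$ and, if $\beta=2$, $\mathrm i(E_{ab}-E_{ba})/\sqrt2$, for $a<b$. With $e$ running over this basis, let
\[
W=\sqrt{\alpha/n}\,\sum_ew_e\,e ,
\]
where the $w_e$ are independent and centered. The off-diagonal $w_e$ have a common law with variance $1$ and fourth cumulant $\kappa$. The diagonal ones have a common law with variance $s^2$. Neither law depends on $n$.

\medskip
\noindent{\bf Assumption (A).} {\it Each of the two laws has a density $e^{-V}$, where $V\in C^\infty(\R)$, $V^{(j)}$ is bounded for every $j\ge2$, and $\liminf_{|x|\to\infty}V''(x)>0$.}
\medskip

In particular $s>0$ and $\kappa>-2$. Up to centering and scaling, the following laws satisfy (A).

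\noindent 1) The Gaussian law. If all $w_e$ are standard Gaussian, we write $G$ for $W$. This is the GOE or the GUE.

\noindent 2) The densities proportional to $\exp(-x^2/2+\varphi(x))$, for any $\varphi\in C_c^\infty(\R)$.

\noindent 3) The convolution of any compactly supported law, for instance the Bernoulli law, with a Gaussian law of any fixed positive variance.

\section{Integral formulas}\label{integral}

Let $f$ be the density of the law of $W$ with respect to the law of $G$, and set
\begin{equation}\label{defF}
F(X)=\int f(OXO^*)\,dO ,
\end{equation}
where $dO$ is the Haar measure of the orthogonal or unitary group. We identify a vector $\lambda\in\R^n$ with a diagonal matrix. By Weyl's integration formula, the continuous symmetric density of the eigenvalues of $W$ is
\[
\PW(\lambda)=F(\lambda)\,\PH(\lambda).
\]
A \emph{configuration} is a vector with nondecreasing coordinates. We denote by $\P^W$ and $\P^\beta$ the laws on configurations with densities $n!\,\PW$ and $n!\,\PH$. The second one is defined for all $\beta>0$.

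For $m\le n$ and $x\in\R^m$ let
\[
\mathcal H(x)=\frac n4\sum_ix_i^2-\sum_{i<j}\log|x_i-x_j|,\qquad \Q_m=\frac{e^{-\beta\mathcal H}}{Z_m}.
\]
Thus $\Q_n=\PH$, and $\Q_m$ is the eigenvalue density of an $m\times m$ principal minor of $G$. The Selberg formula reads
\[
Z_m=(2\pi)^{m/2}(\beta'n)^{-m/2-\beta'm(m-1)/2}\prod_{j=1}^m\frac{\Gamma(1+\beta'j)}{\Gamma(1+\beta')}.
\]
Together with Stirling's formula it gives, for $0\le k\le n/2$ and fixed $t>-1$,
\begin{align}
\log(Z_n/Z_{n-k})&=-\beta'nk+O(k^2+k\log n),\label{selb1}\\
\log\int_{\R^{n-k}}\Q_{n-k}^{1+t}&=n\Lambda_\beta(t)+O(k+\log n).\label{selb2}
\end{align}
Here
\[
\Lambda_\beta(t)=f_0((1+t)\beta)-(1+t)f_0(\beta),\qquad
f_0(\beta)=\log\frac{2\pi}{\Gamma(1+\beta')}+\beta'\log\beta'-\frac{1+\beta'}2 .
\]
The case $k=0$ of (\ref{selb2}) is in \cite{BMSS,DHR}. The general case follows, since $\Q_m$ is the Hermite ensemble of size $m$ dilated by $\sqrt{m/n}$.

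\section{Rigidity and concentration}\label{tools}

Let $\mu_H$ be the semicircle law on $[-2,2]$. Cut $[-2,2]$ into $n$ intervals of equal mass and let $\gamma_1<\dots<\gamma_n$ be their barycenters for $\mu_H$. For vectors with at most $n$ coordinates and for matrices we use the norms
\[
\|x\|^2=n\sum_ix_i^2,\qquad\|X\|^2=n\Tr X^2 .
\]
Note that $\sum_i|x_i|\le\|x\|$. We set $M(\lambda)=\|\lambda^\uparrow-\gamma\|^2\le\|\lambda-\gamma\|^2$, where $\lambda^\uparrow$ is the increasing rearrangement. For a matrix, $M$ is evaluated at the spectrum. We use the following known results.

\medskip
\noindent{\it Rigidity.} For all $\varepsilon,A>0$ and large $n$, $\P(M>n^\varepsilon)\le n^{-A}$. This holds for Wigner matrices whose entries have uniformly bounded moments of each order (\cite{EYY}, \cite[Theorem 2.9]{BK}), and under $\P^\beta$ for every $\beta>0$ \cite{BEY2}.

\medskip
\noindent{\it Local law} (\cite[Theorem 2.6 and Remark 2.7]{BK}). With probability at least $1-n^{-A}$, for all $a,b$ and all $|z|\le4$ with $|\Im z|\ge n^{-1/2}$,
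\begin{equation}\label{locallaw}
\Big|\big((W-z)^{-1}\big)_{ab}-\delta_{ab}\int\frac{d\mu_H(x)}{x-z}\Big|\le\frac{n^\varepsilon}{\sqrt{n|\Im z|}}.
\end{equation}

\noindent{\it Concentration} (see \cite{L}). Under (A), $V$ is the sum of a uniformly convex function and a bounded one, so that $e^{-V}$ satisfies a logarithmic Sobolev inequality. Therefore every $\varphi$ which is $1$-Lipschitz for $\|\cdot\|$ satisfies
\begin{equation}\label{herbst}
\E\,e^{u(\varphi(W)-\E\varphi(W))}\le e^{Cu^2},\qquad u\in\R .
\end{equation}
By the Hoffman--Wielandt inequality this applies to $\sqrt M$. With rigidity we get, for every $\varepsilon>0$ and large $n$,
\begin{equation}\label{tailM}
\E\sqrt{M(W)}\le n^\varepsilon,\qquad\P(M(W)>y)\le e^{-cy}\quad(y\ge n^\varepsilon).
\end{equation}
We also use that a density $e^{-U}$ on a convex set, with $\operatorname{Hess}U$ bounded below by the square of a Euclidean norm, has Gaussian concentration with universal constants for the functions which are $1$-Lipschitz in that norm.

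\section{The eigenvalue density of Wigner matrices}\label{results}

\subsection{Notations and previous results}

Let $C_k(2\cos\vartheta)=2\cos k\vartheta$ and $p_k(\lambda)=\sum_iC_k(\lambda_i)-n\int C_k\,d\mu_H$. In particular
\[
p_1=\sum\lambda_i,\qquad p_2=\sum\lambda_i^2-n,\qquad p_4=\sum(\lambda_i^4-4\lambda_i^2+2).
\]
Johansson \cite{J98} proved that under $\P^\beta$, for every $\beta>0$, the $p_k$ converge jointly to independent Gaussian variables with means and variances
\begin{equation}\label{joh}
m_k^G=(\alpha-1)\one_{k\text{ even}},\qquad v_k^G=\alpha k .
\end{equation}
For Wigner matrices (see \cite{BY}) the limiting means and variances $m_k,v_k$ are the same, except that
\begin{equation}\label{mv}
v_1=\alpha s^2,\qquad v_2=\alpha(2+\kappa),\qquad m_2=\alpha s^2-1,\qquad m_4=\alpha-1+\alpha\kappa/2 .
\end{equation}
We denote by $R$ the ratio of the two limiting densities,
\[
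R(\lambda)=\prod_{k\in\{1,2,4\}}\sqrt{\frac{v_k^G}{v_k}}\,
\exp\Big(\frac{(p_k-m_k^G)^2}{2v_k^G}-\frac{(p_k-m_k)^2}{2v_k}\Big).
\]

For Hermitian matrices with a Gaussian component, Johansson \cite{J01} expressed $\PW$ as an average of determinants. An integral representation of the density is also used in \cite{FL}. Precise results on rare events mostly concern the largest eigenvalue. Its tails are compared with the Gaussian ones down to polynomially small probabilities in \cite{EX}, and its upper tail is bounded in \cite{FS}. Its macroscopic upward deviations obey an LDP whose rate function depends in general on the entries \cite{GH,AGH}. For non-Gaussian Wigner matrices we know of no earlier uniform pointwise asymptotics of $\PW$, and of no LDP for microscopic statistics.

\subsection{Limiting results for the eigenvalue density}\label{main}

\subsubsection{Pointwise estimates}

\begin{thm}[Global comparison]\label{global}
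Assume (A) and let $\varepsilon>0$. For $n$ large enough, for all $L\ge1$ and all $\lambda,\lambda'\in\R^n$ with $\|\lambda-\gamma\|\le L$ and $\|\lambda'-\gamma\|\le L$,
\[
|\log F(\lambda)|\le n^\varepsilon L^2,\qquad
|\log F(\lambda)-\log F(\lambda')|\le n^\varepsilon L\,\|\lambda-\lambda'\| .
\]
\end{thm}

\begin{thm}[Pointwise asymptotics]\label{pointwise}
There is an absolute constant $c_0\in(0,1/2)$ such that, under (A), uniformly on $\{M(\lambda)\le n^{c_0}\}$,
\[
\PW(\lambda)=\PH(\lambda)\,R(\lambda)\,\big(1+O(n^{-1/20})\big).
\]
\end{thm}

\begin{rmk}
No condition is imposed on the local arrangement of the points. The set $\{M\le n^{c_0}\}$ contains $\gamma$ itself, the typical configurations at every inverse temperature, and configurations with a gap of $n^{1/3}$ mean spacings. Every event $A$ contained in it satisfies $\P^W(A)\sim\E^\beta[R\one_A]$, however small this quantity is.
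\end{rmk}

\subsubsection{Large deviations}

An event can be favoured by a fluctuation of the global profile or by outliers, and the cost of these depends on the entries. The next theorem says that there is no other source of non-universality. We fix a nondegenerate interval $J\subset[-2,2]$.

\begin{definition}
An $\eta$-modification of a configuration is obtained as follows. Remove $k\le n\eta^2$ points lying outside $[-2,2]$, where $k=0$ is allowed. Apply to the other points a $C^1$ map $T:\R\to\R$ with $|T(x)-x|+|T'(x)-1|\le\eta$ for all $x$. Finally, add $k$ points of $J$.
\end{definition}

\begin{thm}[Universality of rare events]\label{transfer}
Let $W$ and $W'$ belong to the same symmetry class and satisfy (A). No moment matching is assumed, and either of them may be Gaussian. For all $b\in(0,1)$ and $\omega>0$ there is $\omega'>0$ such that the following holds for $n$ large enough. Let $n^b\le K\le n^{2-b}$ and $\eta=n^{\omega-1}\sqrt K$. If $A$ and $B$ are Borel sets and $B$ contains every $\eta$-modification of every configuration of $A$, then
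\[
\P^W(A)\le e^{-K}+\exp(Kn^{-\omega'})\,\P^{W'}(B).
\]
\end{thm}

We now turn to the log-density $\mathcal L_n^W=\log\PW(\lambda)$, where $\lambda$ is the spectrum of $W$.

\begin{thm}[LDP for the log-density]\label{logdens}
Assume (A).
\begin{enumerate}
\item For every real $t>-1$,
\[
\lim_{n\to\infty}\log\frac{\E\,e^{t\mathcal L_n^W}}{\E\,e^{t\mathcal L_n^G}}
=-t\Big(\log s+\frac12\log\Big(1+\frac\kappa2\Big)+\frac{s^2-1}\beta+\frac{\kappa}{4\beta(1+t)}\Big).
\]
\item The sequence $(n^{-1}\mathcal L_n^W)$ satisfies the LDP at scale $n$ with good rate function $\Lambda_\beta^*(x)=\sup_{t>-1}(tx-\Lambda_\beta(t))$. In particular it converges in probability to $\Lambda_\beta'(0)$.
\end{enumerate}
\end{thm}

Since the denominator is a Selberg integral, the first statement gives the R\'enyi entropies of the spectrum, of every positive order different from $1$, up to $o(1)$.

\subsubsection{Consequences}

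\begin{corollary}[Microscopic LDP]\label{micro}
Assume (A). Let $S_n$ be measurable maps from configurations to a metric space. Suppose that for some $\omega>0$ the distance between $S_n(\lambda)$ and $S_n(\lambda')$ tends to $0$, uniformly over all $\lambda$ and all its $n^{\omega-1/2}$-modifications $\lambda'$. If $(S_n)$ satisfies the LDP at scale $n$ with a good rate function under $\P^\beta$, then it satisfies the same LDP under $\P^W$. This applies to the LDP of \cite{LS} for the tagged empirical field
\[
S_n(\lambda)=\frac14\int_{-2}^2\delta_{\left(u,\ \sum_i\delta_{n(\lambda_i-u)}\right)}\,du .
\]
\end{corollary}

\begin{corollary}[Tails of the largest eigenvalue]\label{tails}
Assume (A) and let $0<b<1/3$. Uniformly for $n^{-2/3+b}\le x\le n^{-b}$,
\begin{align*}
-\log\P^W(\lambda_n\le2-x)&\sim-\log\P^\beta(\lambda_n\le2-x)\asymp n^2x^3,\\
-\log\P^W(\lambda_n\ge2+x)&\sim-\log\P^\beta(\lambda_n\ge2+x)\asymp nx^{3/2}.
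\end{align*}
\end{corollary}

\section{Proofs of the results of Section \ref{main}}\label{proofs}

We first write $F$, up to a negligible factor, as the result of an Ornstein--Uhlenbeck evolution. A dimension-free Harnack inequality then bounds $F$ at every point and shows that it depends only on a few traces. This reduces Theorem \ref{pointwise} to a local limit theorem for these traces. For the large deviations, a change of variables removes the macroscopic part of a configuration.

\subsection{Preliminaries}

All statements hold for $n$ large enough. We use the parameters
\[
D=\lfloor n^\theta\rfloor,\qquad\delta=D^{-2},
\]
where $\theta>0$ is small, and we take $\varepsilon>0$ small compared with $\theta$. Multiplicative constants $c,C$ may depend on all fixed parameters. In an expression $D^C$, however, the exponent is an absolute constant, so that $D^C$ is an arbitrarily small power of $n$ when $\theta$ is small.

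The next lemma is a version of the reverse heat flow of \cite{EPRSY} in which the relative error is uniform on the whole space.

\begin{lemma}\label{reverse}
Let $\tau=n^{-\varepsilon}$ and $\rho=\sqrt{1-\tau}$. There is a random matrix $W_0$, independent of $G$ and satisfying (\ref{herbst}) and (\ref{tailM}), such that the density of $W$ is everywhere $1+O(n^{-8})$ times the density of $\rho W_0+\sqrt\tau\,G$.
\end{lemma}

\begin{proof}
For a bounded smooth function $u$, let $\nu$ be the image of the measure
\[
u(z)\,e^{-V(z)+\tau V'(z)^2/2}\,dz
\]
under the diffeomorphism $Y(z)=z-\tau V'(z)$. Expanding the square in the Gaussian kernel, we find that $\nu*\mathcal N(0,\tau)$ has density
\[
\int u(z)\,e^{-V(z)-(x-z)V'(z)}\,\frac{e^{-(x-z)^2/2\tau}}{\sqrt{2\pi\tau}}\,dz=e^{-V(x)}\,\mathcal Tu(x).
\]
By Taylor's formula, with $\xi$ standard Gaussian,
\[
\mathcal Tu(x)=\E\Big[u(x+\sqrt\tau\xi)\exp\Big(\tau\xi^2\int_0^1\sigma V''(x+\sigma\sqrt\tau\xi)\,d\sigma\Big)\Big].
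\]
By (A), $1-\mathcal T$ maps $C_b^{j+1}$ to $C_b^j$ with norm $O(\sqrt\tau)$, for each $j$. Take $u=\sum_{j<l}(1-\mathcal T)^j1$ with a fixed $l\ge20/\varepsilon$. Then, uniformly on $\R$,
\[
u=1+O(\sqrt\tau),\qquad\mathcal Tu=1-(1-\mathcal T)^l1=1+O(n^{-10}).
\]
We normalize $\nu$ and take it as the law of the corresponding coordinates of $\rho W_0$. Multiplying over the $O(n^2)$ coordinates gives the statement on densities.

The density of $\nu$ is within a bounded factor of $e^{-V_1}$, where $V_1(Y(z))=V(z)-\tau V'(z)^2/2$. We have $V_1''\circ Y=V''/(1-\tau V'')$. This is bounded, and it is bounded below by a positive constant outside a fixed interval. So $\nu$ satisfies a logarithmic Sobolev inequality uniformly in $n$, which gives (\ref{herbst}). Finally, $W_0$ becomes a Wigner matrix after shifting its coordinates by $O(n^{-10})$ and rescaling them by $1+O(n^{-10})$. Hence rigidity applies and (\ref{tailM}) follows.
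\end{proof}

\subsection{Global comparison: proof of Theorem \ref{global}}

Let $P_\sigma\varphi(X)=\E\,\varphi(\sigma X+\sqrt{1-\sigma^2}\,G)$ be the Ornstein--Uhlenbeck operator. All $L^p$ norms refer to the law of $G$, and \emph{invariant} means invariant under conjugation. Let $K_\sigma(X,Y)$ be the kernel of $P_\sigma$ with respect to the law of $G$, averaged over the conjugates of $X$. It is symmetric and invariant in each variable, and it represents $P_\sigma$ on invariant functions. By Lemma \ref{reverse} and (\ref{defF}),
\begin{equation}\label{FK}
F(X)=(1+O(n^{-8}))\,\E\,K_\rho(W_0,X).
\end{equation}

Let $\sigma\le\rho^{1/4}$, so that $1-\sigma^2\ge\tau/4$, and let $p>1$. The Cameron--Martin formula and H\"older's inequality give Wang's Harnack inequality \cite{Wa},
\[
|P_\sigma\varphi(X)|\le\big(P_\sigma|\varphi|^p(Y)\big)^{1/p}\exp\Big(\frac{C\|X-Y\|^2}{\tau(p-1)}\Big).
\]
If $\varphi$ is invariant, we may replace $X$ and $Y$ by their ordered spectra. Set $N(X)=\sqrt{M(X)}+n^\varepsilon$. We integrate the $p$-th power of the inequality over $\{Y:M(Y)\le n^{2\varepsilon}\}$, which has Gaussian measure at least $1/2$, and obtain
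\begin{equation}\label{harnack}
|P_\sigma\varphi(X)|\le2\|\varphi\|_{L^p}\exp\Big(\frac{CN(X)^2}{\tau(p-1)}\Big).
\end{equation}
By duality, for all $p>1$,
\begin{equation}\label{dual}
\|K_\sigma(X,\cdot)\|_{L^p}\le2\exp\big(C(p-1)N(X)^2/\tau\big).
\end{equation}
Now $K_\rho(X,Y)=\E[K_{\sqrt\rho}(X,G)K_{\sqrt\rho}(Y,G)]$. H\"older's inequality with $p-1=N(Y)/N(X)$ therefore gives
\[
K_\rho(X,Y)\le4\exp\big(CN(X)N(Y)/\tau\big).
\]
The exponent is linear in each of $N(X)$ and $N(Y)$. So (\ref{herbst}) and (\ref{tailM}) for $W_0$ yield
\begin{equation}\label{K2}
\E\,K_\rho(W_0,X)^2\le\exp\big(CN(X)^2/\tau^2\big),
\end{equation}
and (\ref{FK}) gives $\log F\le CN^2/\tau^2$ everywhere.

Since $V''$ is bounded, $\log f+C\|\cdot\|^2$ is convex. An average of log-convex functions is log-convex, so that
\[
\phi(\lambda)=\log F(\lambda)+C\|\lambda-\gamma\|^2
\]
is convex on $\R^n$. We have just shown that $\phi(\lambda)\le Cn^{2\varepsilon}(\|\lambda-\gamma\|+n^\varepsilon)^2$. As $\P^W(M\le n^{2\varepsilon})\ge1/2$, there is $\lambda^0$ with $\|\lambda^0-\gamma\|\le n^\varepsilon$ and $F(\lambda^0)\ge1/2$. The inequality $\phi(\lambda)\ge2\phi(\lambda^0)-\phi(2\lambda^0-\lambda)$ then shows that $|\phi|\le Cn^{4\varepsilon}L^2$ on the ball of radius $2L$ around $\gamma$. By convexity, $\phi$ is $Cn^{4\varepsilon}L$-Lipschitz on the ball of radius $L$. Since $\varepsilon$ is arbitrary, the theorem follows.\qed

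\subsection{Concentration of the high frequencies}

Let $I$ be an interval of indices with $|I|\ge n-n/D$. For $v\in\R^n$, let $\Pi_Iv$ be the component of $v_I=(v_i)_{i\in I}$ orthogonal to all vectors $(\psi(\gamma_i))_{i\in I}$, where $\psi$ is a polynomial of degree less than $D$. We put
\[
M_I^\perp(\lambda)=\|\Pi_I(\lambda-\gamma)\|^2,\qquad
\mathcal K_I=\{\text{configurations with }|\lambda_i-\gamma_i|\le D^{-1/2}\text{ for all }i\in I\}.
\]
As in \cite{BEY1}, the logarithmic interaction provides additional convexity in oscillating directions.

\begin{lemma}\label{high}
For every $\beta>0$ and all $y\ge n^\varepsilon$, $\ \P^\beta(\mathcal K_I\cap\{M_I^\perp>y\})\le\exp(-cD^{1/4}y)$.
\end{lemma}

\begin{proof}
Put $h=D^{-1/2}$. Let $B_0,\dots,B_{D-1}$ be the Bernstein polynomials of degree $D-1$ on $[-2,2]$, with equally spaced nodes $z_l$. The set $I_l=\{j\in I:|\gamma_j-z_l|\le h\}$ has at least $cnh^{3/2}$ elements. Consider the stochastic matrix
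\[
A_{ij}=\sum_lB_l(\gamma_i)\frac{\one_{j\in I_l}}{|I_l|},\qquad i,j\in I .
\]
Under the weights $B_l(\gamma_i)$, the node $z_l$ has mean $\gamma_i$ and variance $O(h^2)$. Chebyshev's inequality gives
\[
A_{ij}\le Ch^{1/2}n^{-1}(|\gamma_i-\gamma_j|+h)^{-2}.
\]
Moreover $(Av_I)_i$ is a polynomial in $\gamma_i$ of degree less than $D$. By Jensen's inequality, for $\lambda\in\mathcal K_I$,
\[
\|\Pi_Iv\|^2\le\|v_I-Av_I\|^2\le n\sum_{i,j}A_{ij}(v_i-v_j)^2\le CD^{-1/4}\sum_{i<j}\frac{(v_i-v_j)^2}{(\lambda_i-\lambda_j)^2}.
\]
On the convex set $\mathcal K_I$, the Hessian of $\beta\mathcal H$ is thus at least $c(\|v\|^2+D^{1/4}\|\Pi_Iv\|^2)$. For the corresponding norm, $(M_I^\perp)^{1/2}$ is $CD^{-1/8}$-Lipschitz. By rigidity, its median under $\P^\beta(\cdot\,|\,\mathcal K_I)$ is at most $n^{\varepsilon/4}$. Gaussian concentration ends the proof.
\end{proof}

\subsection{Pointwise asymptotics: proof of Theorem \ref{pointwise}}

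In this subsection $p=(p_1,\dots,p_D)$, and $|\cdot|$ is the Euclidean norm of $\R^D$. In the definition of $p_k$ we multiply $C_k$ by a smooth cutoff at scale $\delta$, equal to $1$ on $[-2-5\delta,2+5\delta]$. This changes nothing on $\{M\le D^3\}$, where $|\lambda_i-\gamma_i|\le D^{3/2}n^{-1/2}$.

Let $U_k$ be the Chebyshev polynomials of the second kind (Section \ref{appendix}). For a configuration with $M\le D^3$, Taylor's formula and (\ref{riemann}) give
\[
p_k=k\sum_iU_{k-1}(\gamma_i)(\lambda_i-\gamma_i)+O(D^C/n).
\]
Write $M^\perp=M^\perp_{\{1,\dots,n\}}$. By (\ref{gram}),
\begin{equation}\label{lowpart}
\sum_{k\le D}p_k^2/k^2=(1+o(1))(M-M^\perp)+o(1)\qquad\text{on }\{M\le D^3\}.
\end{equation}

\subsubsection{Reduction to $D$ traces}

\begin{lemma}\label{lowdeg}
If $M(\lambda),M(\lambda')\le D^{7/8}$ and $|p(\lambda)-p(\lambda')|\le1$, then
\[
|\log F(\lambda)-\log F(\lambda')|\le D\,|p(\lambda)-p(\lambda')|+n^{-1}.
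\]
\end{lemma}

\begin{proof}
Let $M(X)\le2D^{7/8}$. Theorem \ref{global} gives $F(X)\ge\exp(-2n^\varepsilon D^{7/8})$. By (\ref{K2}), (\ref{tailM}) and the Cauchy--Schwarz inequality, the event $\{M(W_0)>D^{15/16}\}$ contributes at most $\exp(-cD^{15/16})$ to the expectation in (\ref{FK}). The rest of this expectation equals $P_{\sqrt\rho}\varphi(X)$, where
\[
\varphi=\E\big[K_{\sqrt\rho}(W_0,\cdot)\one_{M(W_0)\le D^{15/16}}\big].
\]
By (\ref{dual}), $\|\varphi\|_{L^2}\le\exp(CD^{15/16}/\tau)$.

Write $\varphi=\varphi_\le+\varphi_>$, where $\varphi_\le$ is the projection on the Hermite polynomials of degree at most $D$. Both parts are invariant. With $\sigma=\rho^{1/4}$ we have $\|P_\sigma\varphi_>\|_{L^2}\le\sigma^D\|\varphi\|_{L^2}$. So (\ref{harnack}), applied to $P_\sigma\varphi_>$, gives
\[
|P_{\sqrt\rho}\varphi_>(X)|\le\exp\big(CD^{15/16}/\tau-\tau D/8\big)\le\exp(-D^{15/16}).
\]
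Hence $F=(1+O(n^{-8}))P_{\sqrt\rho}\varphi_\le$ on $\{M\le2D^{7/8}\}$. The function $P_{\sqrt\rho}\varphi_\le$ is a symmetric polynomial of degree at most $D$ in the eigenvalues. It is therefore a function of $p$.

It remains to match the traces exactly. By (\ref{gram}), the map
\[
a\longmapsto p\Big(\lambda'+\frac1n\sum_{k\le D}\frac{a_k}kU_{k-1}(\gamma)\Big)
\]
has differential $\mathrm{Id}+O(D^C/n)$ on $\{|a|\le2\}$. The contraction principle provides $\lambda''$ with $p(\lambda'')=p(\lambda)$ and $\|\lambda''-\lambda'\|\le4|p(\lambda)-p(\lambda')|$. Then $F(\lambda'')=(1+O(n^{-8}))F(\lambda)$, and Theorem \ref{global} compares $F(\lambda'')$ with $F(\lambda')$.
\end{proof}

\subsubsection{A local limit theorem for the traces}

Let $r=n^{-1/10}$, and let $g(q)=g_0\exp(-\sqrt{1+|q|^2/r^2})$ be normalized as a probability density on $\R^D$. Then $\log g_0=O(D\log n)$, and the partial derivatives of $g$ of order $j$ are $O(r^{-j}g)$. We put
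\[
\Phi^W(q)=\E\,g(p(W)-q),
\]
and we denote by $\Gamma^W$ the density of $\bigotimes_{k\le D}\mathcal N(m_k,v_k)$.

\begin{lemma}\label{llt}
Uniformly on $\mathcal O=\{q:\sum_kq_k^2/k\le D^{3/2}\}$, we have $\Phi^W=(1+O(D^Cr))\,\Gamma^W$.
\end{lemma}

\begin{proof}
We derive a differential equation for $\Phi^W$ by the cumulant expansion of \cite{KKP}, keeping all errors proportional to $\Phi^W$.

\smallskip
\noindent{\it Step 1: a good event.} Let $\Omega$ be the event on which $M\le D^3$ and
\begin{equation}\label{entries}
|U_j(W)_{ab}|\le D^Cn^{-1/2}\qquad\text{for }1\le j<D\text{ and all }a,b.
\end{equation}
Write $U_j(W)$ as a Cauchy integral over the rectangle at distance $\delta$ from $[-2,2]$. We use (\ref{locallaw}) where $|\Im z|\ge n^{-1/2}$, and rigidity on the rest of the contour. Since $\int U_j\,d\mu_H=0$, this shows that (\ref{entries}) holds with probability at least $3/4$. After cutting off $U_j$, the map $X\mapsto U_j(X)_{ab}$ is $D^Cn^{-1/2}$-Lipschitz. Increasing the exponent in (\ref{entries}), we deduce from (\ref{herbst}) and (\ref{tailM}) that $\P(\Omega^c)\le e^{-cD^3}$.

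\smallskip
\noindent{\it Step 2: integration by parts.} Let $d_e$ be the derivative in the direction $e$, so that $\partial_e=\partial/\partial w_e=\sqrt{\alpha/n}\,d_e$. We abbreviate $g(p-q)$ by $g$, and its partial derivatives by $g_l$. Fix $k\le D$ and let $\varphi_e=g\,\partial_ep_k$. If $\kappa_{j,e}$ denotes the $j$-th cumulant of $w_e$, then
\begin{equation}\label{cumulant}
\E[w_e\varphi_e]=\sum_{j=2}^4\frac{\kappa_{j,e}}{(j-1)!}\,\E[\partial_e^{j-1}\varphi_e]+O\big(D^Cr^{-4}n^{-5/2}\,\E g\big).
\end{equation}
Indeed, the identity is exact for polynomials of degree three in $w_e$. By (\ref{crude}) we have $|\partial_e^4\varphi_e|\le D^Cr^{-4}n^{-5/2}g$ and $|\partial_e\log g|\le1$ everywhere. As $w_e$ has sub-Gaussian tails, Taylor's formula at $w_e=0$ gives (\ref{cumulant}).

We sum over $e$ and evaluate the terms on $\Omega$. In the next three displays, $\simeq$ means equality up to $O(D^Cr^{-4}n^{-1/2}g)$. First, by (\ref{generator}),
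\[
\sum_e(\partial_e-w_e)\varphi_e\simeq-k(p_k-m_k^G)\,g+\alpha k^2g_k .
\]
For the other terms we use (\ref{derivs}). If $e$ is diagonal, then $\Tr e^j=1$, so that
\[
\sum_{e\text{ diagonal}}(s^2-1)\,\partial_e\varphi_e\simeq\alpha(s^2-1)(\delta_{k1}g_1+2\delta_{k2}g).
\]
The third and fourth cumulants of the $n$ diagonal coordinates contribute only to the error. There are $n(n-1)/\alpha$ off-diagonal $e$, and they satisfy $\Tr e=0$, $\Tr e^2=1$ and $e^3=e/2$. Hence
\[
\sum_{e\text{ off-diagonal}}\frac\kappa6\,\partial_e^3\varphi_e\simeq2\alpha\kappa(\delta_{k2}g_2+\delta_{k4}g).
\]
It remains to treat their third cumulant. By (\ref{derivs}),
\[
d_e^2(g\,d_ep_k)=\sum_{j<D}a_j\Tr(eU_j(W))+O(D^Cr^{-2}n^{-1}g),
\]
where the $a_j=O(D^Cr^{-1}g)$ do not depend on $e$. The sum of all off-diagonal $e$ has trace norm $O(n\log n)$. Indeed its real part is a combination of the identity and the all-ones matrix, and the matrix $(\mathrm i\operatorname{sgn}(b-a))_{a,b}$ has eigenvalues $\cot\frac{(2j-1)\pi}{2n}$. After multiplication by $n^{-3/2}$, this term is also absorbed in the error.

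We insert these evaluations in (\ref{cumulant}), divide by $k$, and use (\ref{mv}) and $r^{-4}n^{-1/2}=r$. The result is
\begin{equation}\label{stein}
\E[(p_k-m_k)g]=v_k\,\E g_k+O\big(D^Cr\,\Phi^W(q)+e^{-cD^3}\big).
\end{equation}

\noindent{\it Step 3: integration.} Suppose that $\Phi^W(q)\ge e^{-D^2}$. By Jensen's inequality,
\[
\frac{\E[\,|p-q|\,g]}{\Phi^W(q)}\le r\log\frac{g_0}{\Phi^W(q)}\le2rD^2 .
\]
Since $\E g_k=-\partial\Phi^W/\partial q_k$, equation (\ref{stein}) becomes
\begin{equation}\label{ode}
|\nabla\log\Phi^W(q)-\nabla\log\Gamma^W(q)|\le D^Cr .
\end{equation}
By (\ref{tailM}) and (\ref{lowpart}), the probability density $\Phi^W$ gives mass $1-O(1/n)$ to $\mathcal O$, and so does $\Gamma^W$. The volume of $\mathcal O$ is at most $e^{CD\log D}$, so that $\Phi^W(q^0)\ge e^{-D^{3/2}}$ for some $q^0\in\mathcal O$. The oscillation of $\log\Gamma^W$ on the convex set $\mathcal O$ is $O(D^{3/2})$. By continuity along the segments starting from $q^0$, the bound $\Phi^W\ge e^{-D^2}$ and (\ref{ode}) hold throughout $\mathcal O$. Thus $\Phi^W/\Gamma^W$ is constant on $\mathcal O$ up to a factor $1+O(D^Cr)$. Comparing the masses identifies the constant.
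\end{proof}

\subsubsection{End of the proof}

Let $M(\lambda)\le D^{1/10}$ and $q=p(\lambda)$. By (\ref{lowpart}), $\sum q_k^2/k\le CD^{11/10}$. Lemma \ref{llt}, applied to $W$ and to $G$, gives
\begin{equation}\label{ratioPhi}
\frac{\Phi^W(q)}{\Phi^G(q)}=R(\lambda)(1+O(D^Cr)),\qquad\min(\Phi^W(q),\Phi^G(q))\ge e^{-CD^{11/10}}.
\end{equation}
We claim that both expectations are carried by
\[
\mathcal B=\{\lambda':M(\lambda')\le D^{7/8},\ |p(\lambda')-q|\le rD^2\}.
\]
The sets $\{|p-q|>rD^2\}$ and $\{M>D^3\}$ contribute at most $2g_0e^{-D^2}$. On the remaining part of $\mathcal B^c$, (\ref{lowpart}) gives $M-M^\perp\le CD^{1/10}$, hence $M^\perp>M/2$. We cut this part into shells $\{y<M\le2y\}$ with $y\ge D^{7/8}$. By Lemma \ref{high} and Theorem \ref{global}, each piece has probability at most $\exp(2n^\varepsilon y-cD^{1/4}y)$ under both $\P^\beta$ and $\P^W$. So $\mathcal B^c$ contributes at most $e^{-cD^{9/8}}$, which is negligible by (\ref{ratioPhi}).

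On $\mathcal B$, Lemma \ref{lowdeg} gives $F=F(\lambda)(1+O(D^3r))$. Since $\Phi^W(q)=\E^\beta[Fg]$, we conclude that
\[
\Phi^W(q)=F(\lambda)\,\Phi^G(q)\,(1+O(D^3r)).
\]
With (\ref{ratioPhi}) this proves the theorem, for $\theta$ a small absolute constant and $c_0=\theta/11$.\qed

\subsection{Removing the macroscopic part of a configuration}

Theorem \ref{global} alone gives no upper bound on large deviations, because $e^{n^\varepsilon M}$ is not integrable. The next proposition replaces a configuration with large $M$ by one which is closer to $\gamma$ and much more likely. Changes of variables of this kind are standard for $\beta$-ensembles \cite{J98,BFG}.

We call \emph{outliers} of $\lambda$ its points outside $[-2-\delta,2+\delta]$. We denote by $k$ their number, by $I$ the interval formed by the other indices, and we put $m=n-k$.

\begin{proposition}\label{remove}
Let $b\in(0,1)$ and let $\theta$ be small enough in terms of $b$. Uniformly for $n^b\le y\le n^{2-b}$, the shell $\{y<M\le2y\}$ splits into an irregular part and a regular part with the following properties.
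\begin{enumerate}
\item For every fixed $a>0$, $\ \E^{a\beta}[F^a\one_{\rm irregular}]\le\exp(-cD^{1/8}y)$.
\item There is a family of $e^{o(y)}$ maps $\Psi$, each within $D^C\sqrt y/n$ of the identity in $C^1([-2-5\delta,2+5\delta])$, such that every regular $\lambda$ has $k\le2D^4y/n$ outliers and satisfies $\lambda_I=\Psi(x)$ for one of these maps, where
\[
\|x-\gamma_I\|^2\le2D^{-1/8}y\qquad\text{and}\qquad\PW(\lambda)\le e^{-cy}\,\Q_m(x).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Put $\zeta=\sqrt y/n$. In the given range of $y$, and for $k\le2D^4y/n$,
\begin{equation}\label{small}
D^C\big(y\zeta+\sqrt y+k\sqrt y+k^2+(k+1)\log n\big)=o(y).
\end{equation}

\noindent{\it Step 1: the irregular part.} Each outlier contributes at least $n\delta^2$ to $M$, which gives the bound on $k$. Moreover $|\lambda_i-\gamma_i|\le2\delta$ for $i\in I$. Suppose for instance that $\lambda_i>\gamma_i+2\delta$. Then $\gamma_i<2-\delta$, and at least $cn\delta^{3/2}$ indices $j$ satisfy $\gamma_i\le\gamma_j\le\gamma_i+\delta$. For all of them $\lambda_j-\gamma_j\ge\delta$, so that $M\ge cn^2\delta^{7/2}>2y$, a contradiction. Hence $\lambda\in\mathcal K_I$.

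We call $\lambda$ irregular if $M_I^\perp(\lambda)>D^{-1/8}y$. Statement 1 follows from Lemma \ref{high}, a union bound over $I$, and the bound $F\le e^{2n^\varepsilon y}$.

\smallskip
\noindent{\it Step 2: the map $\Psi$.} Let $\lambda$ be regular. Let $\psi=\sum_{l=1}^Da_lU_{l-1}$ be the polynomial which minimizes $\|\lambda_I-\gamma_I-\psi(\gamma_I)\|$, with its coefficients then rounded to $n^{-2}\mathbb Z$. By (\ref{gram}), $|a_l|\le C\zeta$. There are thus at most $n^{3D}=e^{o(y)}$ possible $\psi$. On $[-2-5\delta,2+5\delta]$, $\psi$ and its first three derivatives are $O(D^C\zeta)$. We put $\Psi=\mathrm{id}+\psi$ and $x=\Psi^{-1}(\lambda_I)$.

With $z=\Pi_I(\lambda-\gamma)$ we have
\[
x_i-\gamma_i=(1+O(D^C\zeta))\,z_i+O(D^Cn^{-2}).
\]
The vector $z$ is orthogonal to $C_l'(\gamma_I)$ for $l\le D$. Taylor's formula therefore shows that $x$ belongs to the set $\mathcal X$ of ordered vectors of $[-2-2\delta,2+2\delta]^I$ such that
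\[
\|x-\gamma_I\|^2\le2D^{-1/8}y,\qquad\Big|\sum_{i\in I}\big(C_l(x_i)-C_l(\gamma_i)\big)\Big|\le D^C(1+y/n)\quad(l\le D).
\]

\noindent{\it Step 3: the cost of $\Psi$ is almost constant on $\mathcal X$.} We claim that the function $\Delta(x)=\mathcal H(\Psi(x))-\mathcal H(x)$ has oscillation $o(y)$ on $\mathcal X$. Write $\psi^{[1]}$ for the divided difference of $\psi$, and let
\[
\Delta_1(x)=\frac n2\sum_ix_i\psi(x_i)-\frac12\sum_{i,j}\psi^{[1]}(x_i,x_j).
\]
The difference $\Delta-\Delta_1$ consists of the diagonal terms and of terms at least quadratic in $\psi$. Its partial derivatives are $O(D^Cn\zeta^2)$, so its oscillation on $\mathcal X$ is $O(D^Cy\zeta)$. Next, put $\mu=\sum_{i\in I}\delta_{\gamma_i}$ and $\nu=\sum_{i\in I}(\delta_{x_i}-\delta_{\gamma_i})$. Then
\[
\Delta_1(x)-\Delta_1(\gamma_I)=\int\Big(\frac n2u\psi(u)-\int\psi^{[1]}(u,v)\,d\mu(v)\Big)d\nu(u)-\frac12\iint\psi^{[1]}\,d\nu\,d\nu .
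\]
The double integral is $O(D^Cy\zeta)$. By (\ref{riemann}), replacing $\mu$ by $n\mu_H$ costs $O(D^C\zeta(1+k)\sqrt y)$. After this replacement, (\ref{master}) turns the first term into
\[
\frac n2\sum_la_l\int C_l\,d\nu=O\big(D^C\sqrt y\,(1+y/n)\big).
\]
The claim follows from (\ref{small}).

\smallskip
\noindent{\it Step 4: comparison with typical configurations.} Let $\mathcal X_0$ be the set of ordered $x'\in[-2-\delta/4,2+\delta/4]^I$ with $\|x'-\gamma_I\|\le C(D+k)$. It is contained in $\mathcal X$. By interlacing and (\ref{shift}), it contains the spectrum of an $m\times m$ principal minor of $G$ whenever $M(G)\le D$. Hence $m!\int_{\mathcal X_0}\Q_m\ge1/2$.

For $x'\in\mathcal X_0$ we define configurations $\lambda'$ as follows. We set $\lambda'_I=\Psi(x')$. We move each outlier of $\lambda$ away from the origin by an amount in $[0,n^{-2}]$, these amounts increasing outwards on each side. The admissible displacements form a set of volume at least $n^{-3k}$. We compare $\PW(\lambda)$ and $\PW(\lambda')$ factor by factor.
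\begin{itemize}
\item We have $\|\lambda-\lambda'\|\le CD^{-1/16}\sqrt y$. So $M(\lambda')>y/2$, and Theorem \ref{global} gives $\log F(\lambda)-\log F(\lambda')=o(y)$.
\item The distances between outliers increase, and their Gaussian weights change by a factor $e^{O(k)}$.
\item For $j\notin I$ and $i\in I$ we have $|\lambda'_j-\lambda'_i|\ge|\lambda_j-\lambda_i'|\ge\delta/2$. Hence
\[
\log|\lambda_j-\lambda_i|\le\log|\lambda_j'-\lambda_i'|+2|\lambda_i-\lambda_i'|/\delta ,
\]
and the errors add up to $O(D^2k\sqrt y)$.
\item By Step 3, $\mathcal H(\lambda_I)-\mathcal H(\lambda'_I)=\mathcal H(x)-\mathcal H(x')+o(y)$.
\end{itemize}
Altogether,
\[
\PW(\lambda')\ge e^{-o(y)}\,\frac{\PW(\lambda)}{\Q_m(x)}\,\Q_m(x').
\]
(If $\Q_m(x)=0$, then $\PW(\lambda)=0$ and there is nothing to prove.) We integrate over $x'$ and over the displacements. The Jacobian of $x'\mapsto\Psi(x')$ is $\exp(O(D^C\sqrt y))$. By (\ref{tailM}) and (\ref{small}) we obtain
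\[
e^{-cy}\ge\P^W(M>y/2)\ge e^{-o(y)}\,\PW(\lambda)/\Q_m(x),
\]
which proves statement 2.
\end{proof}

We will integrate statement 2 over the regular configurations. To do so we sum over $I$ and $\Psi$, integrate over the outliers, which lie in $[-n,n]$, and change variables from $\lambda_I$ to $x$. By (\ref{small}), each of these operations costs a factor $e^{o(y)}$, and so does the ratio $n!/m!$.

\subsection{Large deviations}

\subsubsection{Rare events: proof of Theorem \ref{transfer}}

We apply Proposition \ref{remove} with $b/2$ in place of $b$, and with $\theta$ small also in terms of $\omega$. By (\ref{tailM}), $\P^W(M>CK)\le e^{-2K}$ for a suitable $C$. Since $A\subset B$, Theorem \ref{global} for $W$ and $W'$ gives
\[
\P^W(A\cap\{M\le KD^{-1/9}\})\le\exp(2n^\varepsilon KD^{-1/9})\,\P^{W'}(B).
\]
The rest is covered by $O(\log n)$ shells with $KD^{-1/9}\le y\le CK$. Their irregular parts have total probability at most $e^{-2K}$.

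Let $\lambda\in A$ be regular, and let $x\in\R^m$ be given by Proposition \ref{remove}. We insert $k$ new points. Let $\chi$ be a smooth probability density supported in $J$, and set $\varphi(v)=\int\log|v-u|\,\chi(u)\,du$. Jensen's inequality with respect to $\chi^{\otimes k}$ gives
\[
\log\int_{J^k}\frac{\Q_n(x,u)}{\Q_m(x)}\,du\ge\log\frac{Z_m}{Z_n}+\beta k\Big(\sum_i\varphi(x_i)-\frac n4\int u^2\chi(u)\,du\Big)-Ck^2 .
\]
We have $\sum_i\varphi(x_i)=n\int\varphi\,d\mu_H+O(\sqrt y+k)$. Moreover $\int\log|v-u|\,d\mu_H(v)=u^2/4-1/2$ for $u\in[-2,2]$. So the bracket equals $-n/2+O(\sqrt y+k)$. By (\ref{selb1}) and (\ref{small}), the right side is $o(y)$.

For $u\in J^k$, the $i$-th smallest point of $(\gamma_I,u)$ lies in $[\gamma_{i-k},\gamma_{i+k}]$. By (\ref{shift}) this gives $M(x,u)\le CD^{-1/8}y$, and Theorem \ref{global} yields $\Q_n(x,u)\le e^{o(y)}{\bf P}_n^{W'}(x,u)$. Finally $(x,u)^\uparrow$ is an $\eta$-modification of $\lambda$, with $T$ an extension of $\Psi^{-1}$ to $\R$. Hence
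\[
\PW(\lambda)\le e^{-cy}\int_{J^k}\one_B\big((x,u)^\uparrow\big)\,{\bf P}_n^{W'}(x,u)\,du .
\]
Integrating over $\lambda$, we see that the regular part of $A$ in the shell has probability at most $e^{-cy+o(y)}\P^{W'}(B)$. Adding all the contributions proves the theorem with $\omega'=\theta/10$.\qed

\subsubsection{The log-density: proof of Theorem \ref{logdens}}

Put $a=1+t$. Since $(\PH)^a$ is proportional to ${\bf P}^H_{n,a\beta}$,
\begin{equation}\label{renyi}
\frac{\E\,e^{t\mathcal L_n^W}}{\E\,e^{t\mathcal L_n^G}}=\frac{\int(\PW)^a}{\int(\PH)^a}=\E^{a\beta}[F^a].
\end{equation}
We distinguish three regions.

\smallskip
\noindent{\it The region $M>n^{3/2}$.} Add to each $\lambda_i$ an amount in $[2in^{-4},(2i+1)n^{-4}]$. The Vandermonde factor increases, and by Theorem \ref{global} the other factors of $\PW$ change by at most $e^{\sqrt M}$. Integrating over these displacements and using (\ref{tailM}), we get $\PW(\lambda)\le n^{4n}e^{-cM(\lambda)}$. So this region contributes at most $e^{-cn^{3/2}}$ to $\int(\PW)^a$. This is negligible by (\ref{selb2}).

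\smallskip
\noindent{\it The region $n^{c_0}<M\le n^{3/2}$.} We use dyadic shells and Proposition \ref{remove}. The irregular parts are negligible by statement 1. By statement 2 and (\ref{selb2}), the regular part of a shell contributes to (\ref{renyi}) at most
\[
e^{-acy+o(y)}\max_{k\le2D^4y/n}\frac{\int\Q_{n-k}^a}{\int\Q_n^a}=e^{-acy+o(y)} .
\]

\noindent{\it The region $M\le n^{c_0}$.} Here Theorem \ref{pointwise} allows us to replace $F$ by $R$. We check that $R^a\one_{M\le n^{c_0}}$ is uniformly integrable under $\P^{a\beta}$. With $\tilde\alpha=\alpha/a$,
\[
R^a\le C\exp\Big((1-c)\Big(\frac{p_1^2}{2\tilde\alpha}+\frac{p_2^2}{4\tilde\alpha}\Big)+C|p_4|\Big).
\]
The Vandermonde determinant is translation invariant and homogeneous. Therefore $p_1$ has law $\mathcal N(0,\tilde\alpha)$ and is independent of $S=p_2-p_1^2/n$. Moreover $n(S+n)/\tilde\alpha$ has the $\chi^2$ law with $n-1+n(n-1)/\tilde\alpha$ degrees of freedom. It follows that $\E S=O(1)$ and
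\[
\P(|S-\E S|>u)\le2\exp\big(-(1-o(1))u^2/4\tilde\alpha\big),\qquad u\le\sqrt n .
\]
In our region $p_1$ and $p_2$ are $O(n^{1/4})$. Also, $p_4$ coincides there with a linear statistic whose test function is Lipschitz. This statistic is tight and $O(1)$-Lipschitz for $\|\cdot\|$, so by uniform log-concavity its exponential moments are bounded. H\"older's inequality now bounds a moment of $R^a\one_{M\le n^{c_0}}$ of order larger than $1$.

We may thus pass to the limit using (\ref{joh}) at inverse temperature $a\beta$. The limit is a product of three Gaussian integrals. The factor of index $k$ equals
\[
\Big(\frac{v_k^G}{v_k}\Big)^{t/2}\exp\Big(\one_{k\text{ even}}\Big[-\frac tk(m_k-m_k^G)+\frac{t^2}{2ak^2}(v_k-v_k^G)\Big]\Big).
\]
Inserting (\ref{mv}) gives the first statement.

By (\ref{selb2}), it follows that $n^{-1}\log\E\,e^{t\mathcal L_n^W}\to\Lambda_\beta(t)$ for $t>-1$. For $t\le-1$ the expectation is infinite. The function $\Lambda_\beta$ is smooth and strictly convex, and $\Lambda'_\beta(t)\to-\infty$ as $t\downarrow-1$. The second statement follows from the G\"artner--Ellis theorem \cite[Theorem 2.3.6]{DZ}, as in \cite{DHR}.\qed

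\subsection{Proofs of the consequences}

\begin{proof}[Proof of Corollary \ref{micro}]
We apply Theorem \ref{transfer} with $K=n\log n$ and with $\omega/2$ in place of $\omega$. For a Borel set $\mathcal A$ and its closed $\epsilon$-neighbourhood $\mathcal A^\epsilon$, we get
\[
\P^W(S_n\in\mathcal A)\le n^{-n}+e^{o(n)}\,\P^\beta(S_n\in\mathcal A^\epsilon).
\]
Since the rate function is good, letting $\epsilon\downarrow0$ gives the upper bound for closed sets. The same inequality with the two laws exchanged, applied to small balls, gives the lower bound.

For the empirical field, fix $\omega<1/2$. We metrize the vague topology so that two point configurations are close when they can be matched with small displacements on a large interval around $0$. On probability measures we use the associated Prokhorov distance. Let $\lambda'$ be a modification of $\lambda$, with map $T$. The configurations $n(\lambda-u)$ and $n(\lambda'-T(u))$ are at distance $o(1)$, unless $u$ or $T(u)$ is within $n^{-1}\log n$ of one of the $O(n^{2\omega})$ removed or added points. The exceptional $u$ form a set of measure $o(1)$. Moreover $T$ changes the uniform law on $[-2,2]$ by $o(1)$ in total variation. So the hypothesis on $S_n$ holds.
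\end{proof}

\begin{proof}[Proof of Corollary \ref{tails}]
Let $h_-(x)=-\log\P^\beta(\lambda_n\le2-x)$ and $h_+(x)=-\log\P^\beta(\lambda_n\ge2+x)$. Ledoux and Rider \cite{LR} proved that $h_-(x)\asymp n^2x^3$ and $h_+(x)\asymp nx^{3/2}$ for $Cn^{-2/3}\le x\le1/C$. Since $\P^\beta$ is log-concave, $h_\pm$ are convex by Pr\'ekopa's theorem. These two facts imply that $h_\pm(x+o(x))\sim h_\pm(x)$.

We use Theorem \ref{transfer} with $J=[-1,1]$, $\omega=b/4$ and $K=h_\pm(x)\log n$. In both cases $\eta=o(x)$. An $\eta$-modification of a configuration with $\lambda_n\le2-x$ has its largest point below $2-x+\eta$. For the upper tail $n\eta^2<1$, so that no point is removed and the largest point moves by at most $\eta$. Applying the theorem to the pairs $(W,G)$ and $(G,W)$, we find that minus the logarithm of each tail of $W$ lies between $(1-o(1))h_\pm(x-\eta)$ and $(1+o(1))h_\pm(x+\eta)$.
\end{proof}

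\section{Appendix: some properties of the Chebyshev polynomials}\label{appendix}

The polynomials $U_k(2\cos\vartheta)=\sin((k+1)\vartheta)/\sin\vartheta$ are orthonormal for $\mu_H$. We set $U_{-1}=0$. The generating functions are
\[
\sum_{k\ge0}z^kU_k(x)=\frac1{1-zx+z^2},\qquad\sum_{k\ge1}\frac{z^k}kC_k(x)=-\log(1-zx+z^2).
\]
Write $\varphi^{[1]}(u,v)=(\varphi(u)-\varphi(v))/(u-v)$. For $k\ge1$,
\begin{gather*}
C_k'=kU_{k-1},\qquad C_k=U_k-U_{k-2},\qquad xU_{k-1}=U_k+U_{k-2},\\
U_{k-1}^{[1]}(u,v)=\sum_{i+j=k-2}U_i(u)U_j(v).
\end{gather*}
It follows that $\int C_k''\,d\mu_H=k\one_{k\text{ even}}$ and
\begin{equation}\label{master}
\frac u2U_{k-1}(u)-\int U_{k-1}^{[1]}(u,v)\,d\mu_H(v)=\frac12C_k(u).
\end{equation}
For $k\le D$, these polynomials and their derivatives of any fixed order are $O(D^C)$ within distance $10\delta$ of $[-2,2]$ in the complex plane.

\medskip
\noindent{\it Sums over the classical locations.} The $i$-th of the $n$ intervals of equal mass has length $O(n^{-2/3}\min(i,n+1-i)^{-1/3})$. The squares of these lengths add up to $O(1/n)$. With the convention $\gamma_i=-2$ for $i\le0$ and $\gamma_i=2$ for $i>n$, we deduce
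\begin{gather}
\Big|\sum_i\varphi(\gamma_i)-n\int\varphi\,d\mu_H\Big|\le\frac Cn\sup_{[-2,2]}|\varphi''|,\label{riemann}\\
\|(\gamma_{i+k}-\gamma_{i-k})_{1\le i\le n}\|\le Ck .\label{shift}
\end{gather}
In particular, if $|I|=n-k$ and $j,l<D$,
\begin{equation}\label{gram}
\frac1n\sum_{i\in I}U_j(\gamma_i)U_l(\gamma_i)=\delta_{jl}+O\big(D^C(1+k)/n\big).
\end{equation}

\noindent{\it Derivatives in one direction.} Duhamel's formula gives $|d_e^j\Tr e^{\mathrm iuX}|\le C|u|^j$ for $j\ge1$. By Fourier inversion, the statistics $p_k$ with cutoff satisfy
\begin{equation}\label{crude}
|d_e^jp_k|\le D^C\quad\text{everywhere},\qquad1\le j\le5,\ k\le D .
\end{equation}
Where the cutoff is inactive, the generating functions give
\[
\sum_k\frac{z^k}k\big(p_k(X+ue)-p_k(X)\big)=-\log\det\Big(1-uz\,e\sum_{l\ge0}z^lU_l(X)\Big).
\]
We expand in $u$ and recall that $e$ has at most two nonzero entries. On the event (\ref{entries}) we obtain, for $1\le j\le4$,
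\begin{equation}\label{derivs}
d_e^jp_k=j!\,\delta_{kj}\Tr e^j+k\,j!\,\one_{k>j}\Tr\big(e^jU_{k-j}(W)\big)+O(D^C/n).
\end{equation}
The second term is $O(D^Cn^{-1/2})$.

\medskip
\noindent{\it The Ornstein--Uhlenbeck generator.} The radial part of the Laplacian gives
\[
\sum_e(\partial_e^2-w_e\partial_e)\Tr\varphi(W)=\frac{\alpha-1}n\sum_i\varphi''(\lambda_i)+\frac1n\sum_{i,j}(\varphi')^{[1]}(\lambda_i,\lambda_j)-\sum_i\lambda_i\varphi'(\lambda_i).
\]
Let $M\le D^3$ and $u_j=\Tr U_j(W)$. Then $u_0=n$, and $u_j=O(D^C)$ for $1\le j\le D$ by (\ref{riemann}). For $\varphi=C_k$, the last two terms above equal
\[
\frac kn\sum_{i+j=k-2}u_iu_j-k(u_k+u_{k-2})=-kp_k+O(D^C/n).
\]
Also $\sum_e\partial_ep_k\,\partial_ep_l=\alpha kl\,n^{-1}\Tr(U_{k-1}U_{l-1})(W)$. Therefore, on $\{M\le D^3\}$ and for $k,l\le D$,
\begin{equation}\label{generator}
\begin{aligned}
\sum_e(\partial_e^2-w_e\partial_e)p_k&=-k(p_k-m_k^G)+O(D^C/n),\\
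\sum_e\partial_ep_k\,\partial_ep_l&=\alpha k^2\delta_{kl}+O(D^C/n).
\end{aligned}
\end{equation}

\end{document}
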